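# LOSING ACTIONS FORCE MODE COLLAPSE IN PAIRWISE SOFTMAX SELF-PLAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When no response beats all others, the natural target of training on pairwise comparisons is the mixed equilibrium of the comparison game. We classify the long-run behavior of the sampled pairwise softmax update for every antisymmetric evaluator with a unique equilibrium. Suppose the equilibrium uses $k$ actions and omits $m$, and the steps have a divergent sum and summable squares. Three regimes hold almost surely from every initialization. If $k=1$, the policy converges to the equilibrium. If $m=0$, it stays inside the simplex but away from the equilibrium. In every other case, the smallest probability of an equilibrium action tends to zero, although each such action keeps returning. One action that loses every comparison is enough to cause this failure.

We then show that the policy becomes deterministic for all but a vanishing fraction of training time. For the exact gradient flow, this holds from almost every initialization in the entire third regime. For the sampled update with a memoryless evaluator without ties, it holds from almost every initialization when $m\ge4$, which covers all but an exponentially small fraction of random evaluators. The proof uses a measure that the sampled update preserves exactly at every step size. When $k=3$ and $m\ge1$, the usual average policy converges to the normalized *square* of the equilibrium. Weighting the iterates by their inverse softmax normalizers recovers the equilibrium in all regimes.

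## 1 INTRODUCTION

In self-rewarding training, a model generates several responses and learns from a judgment of which is better (Yuan et al., 2024). Such judgments need not come from any score, and they may contain cycles. The standard target is then a policy that no response beats on average (Dudík et al., 2015; Munos et al., 2024). Self-play seeks this equilibrium by comparing the policy with its own samples (Swamy et al., 2024; Calandriello et al., 2024).

Most theory for self-play concerns updates in policy space. Under replicator dynamics, the continuous-time form of multiplicative weights, equilibrium actions keep probabilities bounded away from zero and the time average approaches equilibrium (Akin & Losert, 1984; Mertikopoulos et al., 2018). Drift to the boundary has been proved under constant steps or persistent noise (Bailey & Piliouras, 2018; Engel & Piliouras, 2023). Laslier & Laslier (2017) prove nonconvergence for an urn reinforced by pairwise comparisons.

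Gradient updates of the logits are less well understood. Anonymous (2026) gives a sharp recovery threshold for the pairwise softmax update when comparisons are differences of policy-dependent scores and the target is a single action. Tiapkin et al. (2025) prove convergence of self-play policy gradient under sufficiently strong regularization. Hennes et al. (2020) observe numerically that its time average can miss the equilibrium, and that a forfeit action can greatly increase regret against a switching opponent. These works do not determine where the unregularized update goes.

We therefore ask two questions. What does the sampled update learn from a general pairwise evaluator? When it misses the equilibrium, can the equilibrium still be extracted from the same run?

The difficulty is that the relevant force vanishes. Actions outside the equilibrium lose all their probability, and the dynamics on the remaining actions are conservative. The linearization at the equilibrium has no unstable eigenvalue. We show that the vanishing actions nevertheless have an infinite cumulative effect, and that this effect pushes the policy away from equilibrium.

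**Contributions.**

1. **A complete trichotomy.** The support of the equilibrium alone decides whether the policy converges, stays in the interior, or is driven to the boundary (Theorem 1). The result covers every initialization, every stochastic-approximation schedule, and history-dependent bounded noise.
2. **Collapse to deterministic policies.** We find an exact invariant measure of the sampled update. We use it to prove that, for most evaluators, two samples from the policy agree for almost all of the training time (Theorem 2). The exact flow also collapses, so neither noise nor discretization is needed.
3. **Which average recovers the equilibrium.** For three equilibrium actions and at least one other, the usual average converges to the squared equilibrium (Theorem 3). An inverse-normalizer average converges to the equilibrium for every support (Theorem 5).

The reciprocal coordinates, conserved product and intrinsic clock used below are due to Anonymous (2026).

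## 2 PAIRWISE EVALUATION AND THE TRICHOTOMY

### 2.1 Problem Setup and Assumptions

There are $K\ge2$ actions. The evaluator is an antisymmetric matrix $C=(c_{ij})$ with entries in $[-1,1]$. For a binary judge, $c_{ij}=2\,\mathbb P(i\text{ is preferred to }j)-1$. For a policy $\pi$, put

$$\operatorname{gap}(\pi)=\max_i(C\pi)_i\ge0,\qquad \operatorname{mix}(\pi)=1-\sum_i\pi_i^2 .$$

An *equilibrium* is a policy with zero gap. The quantity $\operatorname{mix}(\pi)$ is the probability that two independent samples differ.

Given the history $\mathcal F_t$, the learner draws $A_t,B_t$ independently from $\pi_t=\operatorname{softmax}(\theta_t)$, observes a comparison $Y_t$, and sets

$$\theta_{t+1}=\theta_t+\eta_tg_t,\qquad g_t=\tfrac12Y_t(e_{A_t}-e_{B_t}).\tag{U}$$

The logit sum is conserved, so we take $\theta_0\in\Theta=\{\theta\in\mathbb R^K:\sum_i\theta_i=0\}$.

**Assumptions.**

(A1) **Unique equilibrium.** The evaluator has exactly one equilibrium $\pi^\star$.

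(A2) **Bounded comparisons.** $|Y_t|\le1$ and $\mathbb E[Y_t\mid\mathcal F_t,A_t,B_t]=c_{A_tB_t}$.

(A3) **Steps.** The $\eta_t>0$ are deterministic, $S_T=\sum_{t<T}\eta_t\to\infty$, and $\sum_t\eta_t^2<\infty$.

We use one further assumption only where stated.

(A4) **Memoryless evaluator without ties.** Given $\mathcal F_t$ and $(A_t,B_t)=(i,j)$, the comparison has a fixed law $\lambda_{ij}$. Also $c_{ij}\ne0$ for $i\ne j$.

Let $I$ be the support of $\pi^\star$, let $J$ be its complement, and put $k=|I|$ and $m=|J|$. Lemma 6 shows that $k$ is odd and that $\Gamma_j:=-(C\pi^\star)_j>0$ for $j\in J$. We call the actions in $J$ *losing*. The mean update is

$$f_i(\pi_t):=\mathbb E[g_{t,i}\mid\mathcal F_t]=\pi_{t,i}(C\pi_t)_i.\tag{1}$$

This is the drift studied by Anonymous (2026), with the policy-dependent score $s(\pi)=C\pi$.

**Why these assumptions.** Assumption (A1) holds for every tournament, meaning $c_{ij}=\pm1$ for $i\ne j$ (Laffond et al., 1993). It also holds for Lebesgue-almost every $C$. If the entries above the diagonal are independent and uniform on $\{\pm1\}$, or on $[-1,1]$, each odd set is the support with probability $2^{1-K}$ (Brandl, 2017). Assumption (A3) makes the accumulated noise and discretization error converge.

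### 2.2 Main Result

By compactness and (A1),

$$\delta_C:=\min\{\operatorname{gap}(\pi):\ \pi_i=0\text{ for some }i\in I\}>0 .$$

**Theorem 1 (Trichotomy).** *Assume (A1)–(A3). From every initialization, update (U) satisfies the following almost surely.*

1. *If $k=1$, then $\pi_t\to\pi^\star$.*
2. *If $m=0$, then $\inf_{t,i}\pi_{t,i}>0$ and $\liminf_t\operatorname{gap}(\pi_t)>0$.*
3. *If $k\ge3$ and $m\ge1$, then $\pi_{t,j}\to0$ for $j\in J$, and*
$$\min_{i\in I}\pi_{t,i}=O\Big(S_t^{-\frac{m}{(m+1)(k-1)}}\Big),\qquad \liminf_t\operatorname{gap}(\pi_t)\ge\delta_C .$$
*Nevertheless, $\limsup_t\pi_{t,i}\ge\pi_i^\star$ for every $i\in I$.*

In the third regime, the policy loses and relearns equilibrium actions forever. The lower bound $\delta_C$ does not improve with smaller steps or with an initialization close to $\pi^\star$.

## 3 MIXED EQUILIBRIA WITH DETERMINISTIC POLICIES

The smallest instance of the third regime has four actions. Let

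$$C=\begin{pmatrix}0&\frac12&-\frac12&1\\-\frac12&0&1&1\\ \frac12&-1&0&1\\-1&-1&-1&0\end{pmatrix},\qquad \pi^\star=\big(\tfrac12,\tfrac14,\tfrac14,0\big).$$

Without action 4, the other three probabilities stay bounded away from zero. Action 4 loses every comparison and its probability vanishes, yet its presence changes the outcome. By Theorem 3 below, the policy spends almost all of its training time near vertices. Its average converges to $(\frac23,\frac16,\frac16,0)$, which has gap $\frac16$.

We say that a trajectory *collapses* if

$$\frac1{S_T}\sum_{t<T}\eta_t\operatorname{mix}(\pi_t)\longrightarrow0.\tag{2}$$

Equivalently, its step-weighted average entropy tends to zero.

**Theorem 2 (Collapse).** *Assume (A1), $k\ge3$ and $m\ge1$.*

1. *For Lebesgue-almost every $\theta_0\in\Theta$, the exact flow $\dot\theta=f(\pi)$ satisfies*
$$\int_0^T\operatorname{mix}(\pi_t)\,dt=T^{\frac1{m+1}+o(1)}.$$
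2. *Assume also (A2)–(A4) and $m\ge4$. For Lebesgue-almost every $\theta_0\in\Theta$, update (U) collapses almost surely.*

For the random matrices of Section 2.1, the conditions $k\ge3$ and $m\ge4$ hold with probability $1-O(K^32^{-K})$. A typical equilibrium mixes about $K/2$ actions, while the trained policy concentrates on one action at a time.

## 4 WHY LOSING ACTIONS CAUSE COLLAPSE

This section introduces the quantities used in the proofs. Appendices A–C contain the arguments.

### 4.1 Losing actions shrink the product of the other coordinates

Define

$$Z=\sum_ie^{\theta_i},\quad x_i=e^{-\theta_i}=\frac1{Z\pi_i},\quad \bar\eta_t=\frac{\eta_t}{Z_t},\quad \tau_T=\sum_{t<T}\bar\eta_t,\quad \Pi_T=\sum_{t<T}\bar\eta_t\pi_t .$$

On $\Theta$ we have $\prod_ix_i=1$ and $Z\ge K$. To first order, the mean increment of $x$ is $-\bar\eta_tC\pi_t$.

**Key fact (Linear growth).** Almost surely, $U=\sum_{i\in I}\pi_i^\star x_i$ converges and $x_{t,j}\sim\Gamma_j\tau_t\to\infty$ for $j\in J$. Hence $\prod_{i\in I}x_{t,i}\asymp\tau_t^{-m}$.

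### 4.2 The distance from equilibrium grows

For $i\in I$, put

$$\bar\theta=\frac1k\sum_{l\in I}(\theta_l-\log\pi_l^\star),\qquad u_i=\theta_i-\log\pi_i^\star-\bar\theta,\qquad D=\log\Big(\frac1k\sum_{l\in I}e^{-u_l}\Big)=\log\frac Uk+\bar\theta.$$

The vector $u$ lies in $H=\{h\in\mathbb R^I:\sum_i h_i=0\}$. On $H$, the function $D$ is convex and coercive, and it vanishes only at $0$. Write $\gamma(\pi)=\sum_{j\in J}\Gamma_j\pi_j$.

**Key fact (Averaged monotonicity).** There is a function $Q\ge k^{-2}(1-e^{-D})\sum_{i\in I}\pi_i$ such that

$$D_T-\sum_{t<T}\eta_t\gamma(\pi_t)Q(\pi_t)\quad\text{converges almost surely.}\tag{3}$$

If $m\ge1$, then $\sum_t\eta_t\gamma(\pi_t)=\infty$, so $D_t$ tends to $0$ or to $\infty$. Appendix B excludes the first limit. For rapidly decreasing steps, it does so by showing that two independent continuations of one run cannot both converge with probability near one.

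### 4.3 The sampled update preserves a measure exactly

**Key fact (Invariant measure).** Under (A4), each step of (U) preserves the measure $Z^2\,d\theta$ on $\Theta$, for every step size.

Indeed, $Z^2\pi_i\pi_j=e^{\theta_i+\theta_j}$ is unchanged by a translation along $e_i-e_j$. Thus, for measurable $h\ge0$,

$$\int \mathbb E_\theta\big[h(\theta+\eta g)\big]Z^2d\theta=\sum_{i,j}\iint e^{\theta_i+\theta_j}h\big(\theta+\tfrac{\eta y}2(e_i-e_j)\big)\,d\theta\,\lambda_{ij}(dy)=\int hZ^2d\theta.\tag{4}$$

The losing logits are confined to a shrinking tube. By (4), probability can fit in this tube only where $Z$ is large. The conserved product then forces the policy toward a vertex. Volume arguments were used for multiplicative weights by Cheung & Piliouras (2019).

## 5 AVERAGES, CONSTANT STEPS, AND RECOVERY

### 5.1 The usual average can square the equilibrium

**Theorem 3 (Square law).** *Assume (A1)–(A3), $k=3$ and $m\ge1$. From every initialization, almost surely, update (U) collapses and*

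$$\frac1{S_T}\sum_{t<T}\eta_t\pi_{t,i}\longrightarrow\frac{(\pi_i^\star)^2}{\sum_l(\pi_l^\star)^2}\qquad\text{for every }i.$$

The limit does not depend on the initialization, the steps, the noise, or the number and quality of the losing actions. It is an equilibrium only if $\pi^\star$ is uniform on $I$.

With constant steps, collapse needs no condition on the equilibrium.

**Proposition 4 (Constant steps).** *Assume (A2) and (A4), and let $\eta_t=\eta>0$. Then update (U) collapses almost surely from every initialization.*

### 5.2 Recovering the equilibrium from the same run

**Theorem 5 (Inverse-normalizer averaging).** *Assume (A1)–(A3). From every initialization, almost surely,*

$$\frac{\sum_{t<T}\eta_tZ_t^{-1}\pi_t}{\sum_{t<T}\eta_tZ_t^{-1}}=\pi^\star+O\big(S_T^{-1/(m+1)}\big).$$

This average uses no additional comparisons and no knowledge of $C$.

## 6 DISCUSSION AND CONCLUSION

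Guarantees for self-play in policy space do not carry over to the pairwise softmax update, even with one logit per action and vanishing steps. Suppressing the losing actions raises the equilibrium logits, and this amplifies the differences among them. For most evaluators the result is a policy that keeps switching between nearly deterministic choices. The run still determines the equilibrium, through Theorem 5.

Two cases remain open. For the sampled update under (A3) with $k\ge5$ and $1\le m\le3$, we prove the boundary statement of Theorem 1 but not (2). We also do not identify the limit of the usual average when $k\ge5$. All results are asymptotic and concern the unregularized tabular update.

## REFERENCES

E. Akin and V. Losert. Evolutionary dynamics of zero-sum games. *Journal of Mathematical Biology*, 20, 1984.

Anonymous. Sharp recovery thresholds for pairwise self-rewarded softmax updates. Submitted to ICLR 2027, 2026.

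J. P. Bailey and G. Piliouras. Multiplicative weights update in zero-sum games. In *EC*, 2018.

O. Brandière and M. Duflo. Les algorithmes stochastiques contournent-ils les pièges? *Annales de l'IHP Probabilités et Statistiques*, 32, 1996.

F. Brandl. The distribution of optimal strategies in symmetric zero-sum games. *Games and Economic Behavior*, 104, 2017.

D. Calandriello et al. Human alignment of large language models through online preference optimisation. In *ICML*, 2024.

J. Carr. *Applications of Centre Manifold Theory*. Springer, 1981.

Y. K. Cheung and G. Piliouras. Vortices instead of equilibria in minmax optimization: Chaos and butterfly effects of online learning in zero-sum games. In *COLT*, 2019.

M. Dudík, K. Hofmann, R. E. Schapire, A. Slivkins, and M. Zoghi. Contextual dueling bandits. In *COLT*, 2015.

M. Engel and G. Piliouras. A stochastic variant of replicator dynamics in zero-sum games and its invariant measures, 2023. arXiv:2302.06969.

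D. Hennes et al. Neural replicator dynamics: Multiagent learning via hedging policy gradients. In *AAMAS*, 2020.

G. Laffond, J.-F. Laslier, and M. Le Breton. The bipartisan set of a tournament game. *Games and Economic Behavior*, 5, 1993.

B. Laslier and J.-F. Laslier. Reinforcement learning from comparisons: Three alternatives are enough, two are not. *Annals of Applied Probability*, 27, 2017.

P. Mertikopoulos, C. Papadimitriou, and G. Piliouras. Cycles in adversarial regularized learning. In *SODA*, 2018.

R. Munos et al. Nash learning from human feedback. In *ICML*, 2024.

R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18, 1990.

G. Swamy, C. Dann, R. Kidambi, Z. S. Wu, and A. Agarwal. A minimaximalist approach to reinforcement learning from human feedback. In *ICML*, 2024.

D. Tiapkin et al. Proximal point Nash learning from human feedback, 2025. arXiv:2505.19731.

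A. W. Tucker. Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.

W. Yuan et al. Self-rewarding language models. In *ICML*, 2024.

## A RECIPROCAL COORDINATES AND THE WEIGHTED AVERAGE

Constants in almost-sure estimates may depend on the path. Write $\mathcal L\Phi=\langle\nabla\Phi,f\rangle$. We use two standard facts.

**(M1)** A square-integrable martingale $M$ with predictable variation $\langle M\rangle$ converges almost surely on $\{\langle M\rangle_\infty<\infty\}$. For each $\beta>1/2$, almost surely $M_T=O(1+\langle M\rangle_T^\beta)$.

**(M2)** Under (A2)–(A3), if $\Phi$ has bounded first and second derivatives, then $\Phi(\theta_T)-\sum_{t<T}\eta_t\mathcal L\Phi(\theta_t)$ converges almost surely. This follows from Taylor's formula, (M1), and $\sum\eta_t^2<\infty$.

**Lemma 6 (Equilibrium structure).** *Under (A1), $(C\pi^\star)_i=0$ on $I$ and $\Gamma_j>0$ on $J$. The linear forms $v\mapsto(Cv)_i$ for $i\in I$ and $v\mapsto v_j$ for $j\in J$ have common kernel $\mathbb R\pi^\star$. Moreover, $k$ is odd.*

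*Proof.* The first claim follows from $C\pi^\star\le0$ and $\langle\pi^\star,C\pi^\star\rangle=0$. Tucker (1956) shows that every antisymmetric matrix has a vector $p\ge0$ with $Cp\le0$ and $p-Cp>0$ in each coordinate. By uniqueness $p$ is a multiple of $\pi^\star$, so $\Gamma_j>0$.

If $v$ is in the common kernel and $\varepsilon>0$ is small, then $\pi^\star+\varepsilon v\ge0$ and $C(\pi^\star+\varepsilon v)\le0$. Uniqueness gives $v\in\mathbb R\pi^\star$. The antisymmetric block $C_{II}$ therefore has rank $k-1$, which must be even. □

**Lemma 7 (Coordinate growth).** *Assume (A1)–(A3), and let $M_{T,i}=\sum_{t<T}\eta_tx_{t,i}(g_{t,i}-f_i(\pi_t))$. Then*

$$\langle M_i\rangle_T\le\sum_{t<T}\eta_t^2x_{t,i}/Z_t.\tag{5}$$

*Almost surely, $\tau_T\to\infty$, $U_T$ has a finite limit $U_\infty$, and $x_{T,i}+(C\Pi_T)_i$ converges for $i\in I$. Also*

$$\Pi_T=\tau_T\pi^\star+O(1),\qquad x_{T,j}=\Gamma_j\tau_T-M_{T,j}+O(1)\sim\Gamma_j\tau_T\quad(j\in J),\tag{6}$$

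$$Z_T=O(\tau_T^m),\qquad Z_T^2\operatorname{mix}(\pi_T)=O(\tau_T^m),\qquad S_T=O(\tau_T^{m+1}).\tag{7}$$

*Proof.* We have $\mathbb E[g_{t,i}^2\mid\mathcal F_t]\le\pi_{t,i}$ and $x_i\pi_i=1/Z$, which gives (5). Expand

$$x_{t+1,i}-x_{t,i}=-\eta_tx_{t,i}g_{t,i}+O(\eta_t^2x_{t,i}g_{t,i}^2).$$

The remainder has a deterministic constant and absolute expectation $O(\eta_t^2)$, so it is almost surely summable. Since $x_if_i=(C\pi)_i/Z$,

$$x_T+C\Pi_T+M_T\quad\text{converges almost surely.}\tag{8}$$

Let $x_T^*=\max_{t\le T,\,i}x_{t,i}$. Equations (5) and (8) and fact (M1) give $x_T^*\le\tau_T+O(1+(x_T^*)^{2/3})$. Hence $x_T^*=O(1+\tau_T)$ and $M_T=O(1+\tau_T^{2/3})$. If $\tau_T$ were bounded, then $x_T$ would be bounded. The conserved product would then bound $Z_T$, contradicting $S_T\to\infty$.

Antisymmetry gives $\langle\pi^\star,C\pi\rangle=\gamma(\pi)$, so $\mathcal L\log U=-\gamma/(UZ)$. By (M2),

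$$\log U_T+\sum_{t<T}\frac{\eta_t\gamma(\pi_t)}{U_tZ_t}\quad\text{converges.}\tag{9}$$

Thus $U_T$ has a finite limit, and $x_{T,i}$ is bounded for $i\in I$. For these $i$, the martingale $M_{T,i}$ converges by (5). So $x_{T,i}+(C\Pi_T)_i$ converges, and $(C\Pi_T)_i=O(1)$.

It follows that $\sum_j\Gamma_j\Pi_{T,j}=\langle\pi^\star,C\Pi_T\rangle=O(1)$. By Lemma 6, $\Pi_T$ stays within bounded distance of $\mathbb R\pi^\star$. Its coordinates sum to $\tau_T$, which gives the first part of (6). The second follows from (8).

Finally, each $e^{\theta_i}$, and each $e^{\theta_i+\theta_l}$ with $i\ne l$, is the product of the remaining coordinates of $x$. Each is therefore $O(\tau^m)$. Summing these terms, and using $S_T=\sum_{t<T}\bar\eta_tZ_t$, gives (7). □

Equations (6) and (7) prove **Theorem 5**. They also give $\pi_{t,j}\to0$ for $j\in J$, which proves **Theorem 1(1)**. Since $\Pi_T/\tau_T\to\pi^\star$, we have $\limsup_t\pi_{t,i}\ge\pi_i^\star$ for every $i$.

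## B PROOF OF THE TRICHOTOMY

Throughout this appendix, (A1)–(A3) hold and $k\ge3$.

### B.1 Averaged monotonicity

Put $r_i=\pi_i/\pi_i^\star$ for $i\in I$, so that $UZ=\sum_I1/r_i$. Since $\sum_if_i=0$,

$$\mathcal LD=-\frac{\gamma}{UZ}-\frac1k\sum_{j\in J}\pi_j(C\pi)_j=\gamma Q+\sum_{j\in J}\pi_j\ell_j(\pi),\tag{10}$$

where

$$Q=\frac1{k^2}\sum_Ir_i-\frac1{UZ},\qquad \ell_j(\pi)=-\frac{(C\pi)_j}k-\frac{\Gamma_j}{k^2}\sum_Ir_i .$$

Each $\ell_j$ is linear and vanishes at $\pi^\star$. Let AM, GM and HM be the arithmetic, geometric and harmonic means of the $r_i$. Then $e^D=\mathrm{GM}/\mathrm{HM}$, and therefore

$$\frac1{UZ}=\frac{\mathrm{HM}}k\le\frac{e^{-D}\,\mathrm{AM}}k,\qquad Q=\frac{\mathrm{AM}-\mathrm{HM}}k\ge\frac{1-e^{-D}}{k^2}\sum_I\pi_i.\tag{11}$$

We claim that $\sum_t\eta_t\pi_{t,j}\ell(\pi_t)$ converges for every $j\in J$ and every linear $\ell$ with $\ell(\pi^\star)=0$. By Lemma 6, it suffices to treat two kinds of forms.

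For $\ell=\pi_l$ with $l\in J$, the terms are $O(\bar\eta_t/\tau_t^2)$, which is summable.

For $\ell=(C\pi)_i$ with $i\in I$, apply (M2) to $\Phi=\chi(\theta_j-\theta_i)$. Here $\chi$ is smooth, equals $e^s$ for $s\le0$, and is constant for $s\ge1$. By Lemma 7, eventually $\Phi=x_i/x_j\to0$ and

$$\mathcal L\Phi=\frac{x_i}{x_j}f_j-\pi_j(C\pi)_i.$$

The first term, multiplied by $\eta_t$, is $O(\bar\eta_t/\tau_t^2)$. This proves the claim. Applying (M2) to $D$ and using (10) now proves (3).

### B.2 Local geometry at the equilibrium

In B.2–B.4, $\kappa$ denotes positive deterministic constants that may change between uses. For $j\in J$, put $w_j=\theta_j-\bar\theta$ and $z_j=e^{w_j}$. These coordinates are absent if $m=0$. The policy is proportional to $((\pi_i^\star e^{u_i})_{i\in I},z)$, so it is analytic in $(u,z)$ near the origin.

Let $\bar f=k^{-1}\sum_If_i=-k^{-1}\sum_Jf_j$. The drifts of $u$ and $w$ are

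$$F=f_I-\bar f\mathbf 1,\qquad G=f_J-\bar f\mathbf 1 .$$

Each $f_j$ with $j\in J$ is $z_j$ times an analytic function equal to $-\Gamma_j$ at the origin. Hence $G=O(|z|)$, and $\bar f\ge\kappa|z|$ for $z\ge0$ near the origin.

For $i\in I$, the derivative of $f_i$ in a direction $h\in H$ is

$$f_ih_i+\sum_{l\in I}\pi_ic_{il}\pi_lh_l-2f_i\langle\pi_I,h\rangle.$$

The middle term is antisymmetric, so

$$\langle h,F_uh\rangle=\big(\bar f+O(|F|)\big)|h|^2.\tag{12}$$

At the origin, $F_u$ is the matrix $\Omega=(\pi_i^\star c_{il}\pi_l^\star)_{i,l\in I}$. By Lemma 6 its kernel consists of the constant vectors, so it is invertible on $H$.

We next remove the forcing by the losing actions, using the usual polynomial approximation of an invariant manifold (Carr, 1981). There is an $H$-valued polynomial $\psi$ with $\psi(0)=0$ and

$$F(\psi(z),z)-\psi'(z)\operatorname{diag}(z)\,G(\psi(z),z)=O(|z|^4).\tag{13}$$

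To construct it, start from $\psi=0$. Suppose the left side has lowest homogeneous part $\rho_d$, of degree $d\ge1$. Replace $\psi$ by $\psi-\Omega^{-1}\rho_d$. The first term changes by $-\rho_d+O(|z|^{d+1})$, and the second by $O(|z|^{d+1})$. At most three replacements give (13).

Put $\xi=u-\psi(z)$, and let $\tilde F(\xi,z)$ and $\tilde G(\xi,z)$ be the drifts of $\xi$ and $w$. Equation (13) says that $\tilde F(0,z)=O(|z|^4)$. It also gives $F=O(|\xi|+|z|^2)$. Moreover, $\tilde F_\xi=F_u+O(|z|^2)$. Thus, for $z\ge0$ near the origin,

$$\langle h,\tilde F_\xi h\rangle\ge\big(\kappa|z|-O(|\xi|)\big)|h|^2,\qquad \tilde F_w=O(|z||\xi|+|z|^4),\tag{14}$$

$$\tilde G_\xi=O(|z|),\qquad \tilde G_w=-\big(\mathrm{Id}+\tfrac1k\mathbf 1\mathbf 1^\top\big)\operatorname{diag}(\Gamma_jz_j)+O(|z||\xi|+|z|^2).\tag{15}$$

Regard $D$ as a function on $H$. Then $\nabla D(\xi)=\xi/k+O(|\xi|^2)$, and (10) at $z=0$ gives $\langle\nabla D(\xi),\tilde F(\xi,0)\rangle=0$. Also

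$$\tilde F(\xi,z)-\tilde F(\xi,0)=(\tilde F_\xi(0,z)-\Omega)\xi+O(|z||\xi|^2+|z|^4).$$

Use (14) at $\xi=0$ and then complete the square. In a small neighborhood of the origin, this gives

$$\langle\nabla D(\xi),\tilde F(\xi,z)\rangle\ge\kappa|z||\xi|^2-O(|\xi||z|^4)\ge-O(|z|^7).\tag{16}$$

### B.3 An escape lemma

The next lemma follows the approach of Pemantle (1990) and Brandière & Duflo (1996). Their nonconvergence theorems require an unstable eigenvalue, which is absent here.

**Lemma 8.** *For $a,b>0$ there is $p=p(a,b)>0$ with the following property. Let $X_t,e_t\ge0$ be adapted for $t\ge n$, let $\sigma\ge n$ be a stopping time, and put $v=\sum_{t\ge n}\eta_t^2$. Suppose that, on $\{t<\sigma\}$,*

$$\mathbb E[X_{t+1}-X_t\mid\mathcal F_t]\ge a\eta_t^2-e_t,\qquad\big|\sqrt{X_{t+1}}-\sqrt{X_t}\big|\le b\eta_t.$$

*Then $\mathbb P\big(\sigma=\infty,\ \sum_te_t\le av/4,\ X_t\to0\big)\le1-p$.*

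*Proof.* Call this probability $1-q$. Rescale $X_t$, $e_t$ and $\eta_t^2$ by a common factor so that $v=1/(4a+8b^2)$. Stop also at the first $t$ with $\sum_{s\le t}e_s>av/4$. This leaves the event unchanged.

Let $h_t=X_t/(1+X_t)$ and $\Delta=X_{t+1}-X_t$. Before stopping, $\Delta^2\le2b^2\eta_t^2(X_t+X_{t+1})$, so

$$h_{t+1}-h_t=\frac{\Delta}{(1+X_t)^2}-\frac{\Delta^2}{(1+X_t)^2(1+X_{t+1})}\ge(1-h_t)^2\Delta-2b^2\eta_t^2(h_t+h_{t+1}).$$

Put $\mu_t=\mathbb Eh_{t\wedge\sigma}$ and $\mu^*=\sup_t\mu_t$. Note that $\limsup_t\mu_t\le q$. Take expectations, use $(1-h)^2\ge1-2h$, and sum from $t$ onward:

$$q\ge\mu_t+a(1-q)\sum_{s\ge t}\eta_s^2-\frac{\mu^*}2-\frac{av}4 .$$

Taking the supremum over $t$ gives $\mu^*/2\le q+av/4$. Taking $t=n$ then gives $q\ge av/(4+2av)$. □

### B.4 Convergence to the equilibrium has probability zero

**Lemma 9.** *The event $E=\{\pi_t\to\pi^\star\}$ has probability zero.*

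*Proof.* By the tower property, we may take $\mathcal F_t$ to be generated by the past samples and comparisons. Suppose $\mathbb P(E)>0$, and put $v_n=\sum_{t\ge n}\eta_t^2$.

*Step 1: localization.* On $E$, we have $x_{t,i}\sim1/(Z_t\pi_i^\star)$ for $i\in I$. By (6) and the conserved product, $Z_t/\tau_t^{m/k}$ has a positive limit. Thus $S_t\sim(k/K)Z_t\tau_t$, and $S_t\Gamma_jz_{t,j}\to k/K$. Fix a small $\varepsilon>0$ and define

$$\mathcal K_t=\big\{|\xi|\le\varepsilon,\ \ |S_t\Gamma_jz_j-k/K|\le\varepsilon\text{ for all }j\in J\big\}.$$

For large $n_0$, the event $E'=E\cap\{\theta_t\in\mathcal K_t\text{ for all }t\ge n_0\}$ has positive probability. By Lévy's zero–one law,

$$\mathbb P(E'\mid\mathcal F_n)\to1\quad\text{almost surely on }E'.\tag{17}$$

From now on, all implied constants are deterministic. On $\mathcal K_t$, Taylor's formula gives

$$\xi_{t+1}=\xi_t+\eta_t\tilde F+\eta_t\nu_t+O(\eta_t^2),\qquad w_{t+1}=w_t+\eta_t\tilde G+\eta_t\zeta_t,\tag{18}$$

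where $\nu_t$ and $\zeta_t$ are bounded martingale differences. On a sampled pair inside $I$, we have $\nu_t=g_t+O(|\xi|+|z|)$. Since $C_{II}\ne0$, it follows that $\mathbb E[|\nu_t|^2\mid\mathcal F_t]\ge\kappa$.

Let $X_t=D(\xi_t)$. Near zero, $D$ is strongly convex and $\sqrt D$ is Lipschitz. By (16) and (18), for $\varepsilon$ small and $n_0$ large, the hypotheses of Lemma 8 hold while $\theta_t\in\mathcal K_t$, with fixed $a,b$ and $e_t=O(\eta_tS_t^{-7})$. In particular, $\sum_{t\ge n}e_t=O(S_n^{-6})$. If $m=0$, we can take $e_t=0$.

*Step 2: large remaining noise.* Suppose that $m=0$ or $\limsup_nS_n^6v_n=\infty$. Then $\sum_{t\ge n}e_t\le av_n/4$ for infinitely many $n$. For these $n$, Lemma 8 gives $\mathbb P(E'\mid\mathcal F_n)\le1-p$, contradicting (17). We may therefore assume $m\ge1$ and $v_n=O(S_n^{-6})$.

*Step 3: sharper localization.* Let $L$ be the martingale part of $X$, started at $n_0$ and stopped on leaving $\mathcal K_t$. Its increments are $O(\eta_t)$. On $E'$ we have $X_t\to0$, and hence

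$$X_t\le O(S_t^{-6})+|L_\infty-L_t|.$$

Doob's inequality gives $\mathbb E\sup_{t:\,S_t\ge2^r}|L_\infty-L_t|^2=O(2^{-6r})$. Multiplying by $2^{4r}$ and summing over $r$ shows that $S_t^2|L_\infty-L_t|\to0$ almost surely. Thus $S_t|\xi_t|\to0$ on $E'$.

We may now add the condition $|\xi|\le\varepsilon/S_t$ to $\mathcal K_t$, enlarge $n_0$, and redefine $E'$. This event still has positive probability, and (17) still holds.

*Step 4: two continuations.* Condition on $\mathcal F_n$ for large $n$, and run two independent continuations of the process. Primes refer to the second. Let $\sigma$ be the first time $t\ge n$ at which either lies outside $\mathcal K_t$. Put $\alpha_t=\xi_t-\xi_t'$ and $\beta_t=w_t-w_t'$, so $\alpha_n=0$ and $\beta_n=0$.

The set $\mathcal K_t$ is convex in $(\xi,w)$. Integrate (14)–(15) along the segment between the two states. For $t<\sigma$, this gives

$$\begin{aligned}\alpha_{t+1}&=P_t\alpha_t+\eta_t(\nu_t-\nu_t')+O(\eta_tS_t^{-2}|\beta_t|+\eta_t^2),\\ \beta_{t+1}&=V_t\beta_t+\eta_t(\zeta_t-\zeta_t')+O(\eta_tS_t^{-1}|\alpha_t|).\end{aligned}\tag{19}$$

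The matrices $P_t,V_t$ are adapted. For small $\varepsilon$ and large $n$, they satisfy

$$|P_th|\ge|h|,\quad P_t=\mathrm{Id}+O(\eta_t),\qquad \|V_t\|\le1-\kappa\eta_t/S_t,\quad V_t=\mathrm{Id}+O(\eta_t/S_t).$$

Let $o_t$ be the unit vector along $P_t\alpha_t$, or zero if $\alpha_t=0$. Consider the martingales

$$\sum_t\eta_t\langle o_t,\nu_t-\nu_t'\rangle,\qquad\sum_t\eta_t(\zeta_t-\zeta_t'),$$

started at $n$ and stopped at $\sigma$. Let $W$ be the sum of their supremum norms. Doob's inequality gives $\mathbb EW^2=O(v_n)$.

Let $E''$ be the event that both continuations belong to $E'$. On $E''$, we have $\sigma=\infty$ and $\alpha_t\to0$. Both $\alpha^*=\sup_t|\alpha_t|$ and $\beta^*=\sup_t|\beta_t|$ are finite there. Taking the inner product of the first line of (19) with $o_t$ gives

$$|\alpha_{t+1}|\ge|\alpha_t|+\eta_t\langle o_t,\nu_t-\nu_t'\rangle-O(\eta_tS_t^{-2}\beta^*+\eta_t^2).$$

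Summing from any time to infinity yields $\alpha^*=O(W+v_n+\beta^*/S_n)$.

Let $\hat\beta_t$ be $\beta_t$ minus the second martingale. The second line of (19) gives

$$|\hat\beta_{t+1}|\le(1-\kappa\eta_t/S_t)|\hat\beta_t|+O\big((\alpha^*+W)\eta_t/S_t\big).$$

By induction, $\beta^*=O(\alpha^*+W)$. For large $n$, the two bounds combine to give

$$\alpha^*+\beta^*=O(W+v_n)\quad\text{on }E''.\tag{20}$$

We now apply Lemma 8 to $|\alpha_t|^2$. Before $\sigma$, we have $|\alpha_t|=O(1/S_t)$ and $|\beta_t|=O(1)$. Independence makes the conditional variance of $\nu_t-\nu_t'$ at least $\kappa$. Squaring the first line of (19) therefore verifies the hypotheses, with fixed $a,b$ and

$$e_t=O(\eta_tS_t^{-2}|\alpha_t||\beta_t|).$$

By (20), $\sum_te_t=O((W+v_n)^2/S_n)$ on $E''$. Markov's inequality gives $\mathbb P(E'',\ \sum_te_t>av_n/4)=O(1/S_n)$. Hence

$$\mathbb P(E'\mid\mathcal F_n)^2=\mathbb P(E'')\le1-p+O(1/S_n),$$

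which contradicts (17). □

### B.5 Completion of Theorem 1

By (3), $D_t$ has a limit in $[0,\infty]$. A zero limit would imply $\pi_t\to\pi^\star$, so Lemma 9 makes the limit positive almost surely.

If $m=0$, Lemma 7 bounds $x_t$, and the conserved product then bounds $\theta_t$. The positive limit of $D_t$ keeps the policy eventually away from the unique equilibrium. This proves part 2.

If $m\ge1$, (6) gives $\eta_t\gamma(\pi_t)\sim m\bar\eta_t/\tau_t$. By (11), $\liminf_tQ(\pi_t)>0$. Thus (3) gives $D_t\ge\epsilon\log\tau_t$ eventually, for some path-dependent $\epsilon>0$. By (11) again, the terms of the series in (9) are $O(\bar\eta_t\tau_t^{-1-\epsilon})$. Therefore $U_\infty>0$.

At each time, some $i\in I$ has $x_{t,i}\ge U_t$. It follows that

$$\min_I\pi_{t,i}\le\frac1{U_tZ_t},\qquad \tau_t^m\asymp\prod_Ie^{\theta_{t,i}}\le\frac{Z_t^{k-1}}{U_t}.$$

Hence $Z_t\to\infty$ and $\min_I\pi_{t,i}=O(\tau_t^{-m/(k-1)})$. The bound $S_t=O(\tau_t^{m+1})$ gives the stated rate. Every limit point of $\pi_t$ omits an action of $I$, so it has gap at least $\delta_C$. □

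## C VOLUME BOUNDS AND COLLAPSE

### C.1 The exact flow

We prove Theorem 2(1). Use the clock $d\tau=dt/Z$. Then $x(\tau)=x(0)-C\Pi(\tau)$ exactly, where $\Pi(\tau)=\int_0^\tau\pi$, and $U$ is nonincreasing. The proof of Lemma 7 applies with $M=0$. The clock diverges, and (6)–(7) hold uniformly over initializations in a compact set $B\subset\Theta$.

Let $\phi_\tau$ be the flow in this clock, whose vector field is $Zf$. With $y_i=e^{\theta_i}$, the field $Z^2f=(y_i(Cy)_i)_i$ has divergence $\langle y,Cy\rangle+\sum_ic_{ii}y_i^2=0$. It is tangent to every translate of $\Theta$, so its divergence within $\Theta$ also vanishes. Hence $\phi_\tau$ preserves $Z\,d\theta$. Since $Z\ge1$,

$$\int_Bh\circ\phi_\tau\,d\theta\le\int_{\phi_\tau(B)}hZ\,d\theta\qquad(h\ge0).$$

On $\phi_\tau(B)$, we have $x_j=\Gamma_j\tau+O(1)$ for $j\in J$. So each losing logit lies in an interval of length $O(1/\tau)$. The other logits are bounded below and have sum $O(\log\tau)$. Thus $\phi_\tau(B)$ has volume $O(\tau^{-m}\log^k\tau)$. By (7),

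$$\int_B\big(Z\operatorname{mix}+\tau^mZ^{-1}\big)\circ\phi_\tau\,d\theta=O(\log^k\tau).$$

Integrate this against $\tau^{-1-\epsilon}d\tau$. For almost every initialization and every rational $\epsilon>0$,

$$\int_0^\tau Z\operatorname{mix}=O(\tau^{1+\epsilon}),\qquad\int_{\tau/2}^\tau Z^{-1}=O(\tau^{1-m+\epsilon}).$$

By Cauchy–Schwarz, the elapsed time $T=\int_0^\tau Z$ is at least a constant times $\tau^{m+1-\epsilon}$. With (7), this gives $T=\tau^{m+1+o(1)}$.

Finally, $Z\operatorname{mix}\ge Z(1-\max_i\pi_i)$ is at least the second largest $y_i$. This is bounded below because $k\ge3$ and $x_i$ is bounded on $I$. Therefore $\int_0^T\operatorname{mix}\,dt=\int_0^\tau Z\operatorname{mix}=\tau^{1+o(1)}$. □

### C.2 The sampled update

We prove Theorem 2(2). By Fubini's theorem, it suffices to prove almost-sure collapse when $\theta_0$ is standard Gaussian on $\Theta$. By (4), there is a constant $B_0$ such that

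$$\theta_t\text{ has density at most }B_0Z^2\text{ for every }t.\tag{21}$$

*Step 1: the losing coordinates lie in a thin tube.* Call $s\in(0,1)$ *valid* if, almost surely, $x_{t,j}=\Gamma_j\tau_t+O(\tau_t^s)$ for all $j\in J$. By (5), (6) and (M1), every $s>1/2$ is valid. We show that every $s>0$ is valid.

Fix a valid $s$ and an integer $b\ge2$. For $R\in\{1,2,4,\dots\}$, let $\mathcal T_R\subset\Theta$ be defined by

$$x_i\le b\ \ (i\in I),\qquad R/b\le x_j\le bR,\quad\Big|\frac{x_j}{\Gamma_j}-\frac{x_l}{\Gamma_l}\Big|\le bR^s\ \ (j,l\in J).$$

Almost surely, there is a $b$ such that $\theta_t\in\mathcal T_R$ whenever $R\le\tau_t<2R$. Constants in the following volume and probability bounds depend on $b$, but not on $t$ or $R$.

On $\mathcal T_R$, one losing logit ranges over an interval of length $O(1)$. Given its value, each other losing logit ranges over an interval of length $O(R^{s-1})$. Each logit in $I$ ranges over an interval of length $O(\log2R)$. With $d=(m-1)(1-s)/2$, we get

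$$\operatorname{vol}(\mathcal T_R)=O(R^{-2d}\log^k2R).\tag{22}$$

Split according to whether $Z_t\le R^d$, and use (21):

$$\mathbb E\big[Z_t^{-1}\mathbf 1\{\theta_t\in\mathcal T_R\}\big]\le R^{-d}+B_0R^d\operatorname{vol}(\mathcal T_R)=O(R^{-d}\log^k2R).$$

For $0<d'<d$, multiply by $\eta_t^2R^{d'}$ and sum over $t$ and $R$. The result is finite for each $b$. Hence $\sum_t\eta_t^2\tau_t^{d'}/Z_t<\infty$ almost surely.

Equation (5) now gives $\langle M_j\rangle_T=O(\tau_T^{\max\{1-d',0\}})$. By (M1) and (6), every $s'\in(0,1)$ with $s'>(1-d)/2$ is valid.

We apply this implication twice, using $m\ge4$. For $s=3/5$ we have $d\ge3/5$, so $1/4$ is valid. For $s=1/4$ we have $d\ge9/8$, so every $s\in(0,1)$ is valid.

*Step 2: three actions rarely share the probability.* Fix $\delta>0$. Let $\mathcal M$ be the set of logits at which three actions of $I$ have probability greater than $\delta$. On $\mathcal M\cap\mathcal T_R$,

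$$1=\prod_ie^{\theta_i}\ge(\delta Z)^3\,b^{-(k-3)}(bR)^{-m}.$$

Thus $Z=O(R^{m/3})$ there. Since $m\ge4$, we have $2m/3<m-1$. Choose $s$ small enough that $2d>2m/3$. Equations (21)–(22) give, for some $\epsilon>0$,

$$\mathbb P(\theta_t\in\mathcal M\cap\mathcal T_R)=O(R^{-\epsilon}).$$

Let $E_t$ be the union of these events over the scales $R\ge S_t^{1/(m+2)}$. Then $\mathbb P(E_t)=O(S_t^{-\epsilon/(m+2)})$. Therefore $\sum_t\eta_tS_{t+1}^{-1}\mathbf 1_{E_t}<\infty$ almost surely.

By (7), eventually $\tau_t\ge2S_t^{1/(m+2)}$. So, for a suitable $b$ and all large $t$, the condition $\theta_t\in\mathcal M$ implies $E_t$. Kronecker's lemma gives

$$S_T^{-1}\sum_{t<T}\eta_t\mathbf 1\{\theta_t\in\mathcal M\}\to0\quad\text{almost surely.}$$

Apply this for all rational $\delta>0$, and recall that the losing probabilities vanish. Every weak limit point $\mu$ of $S_T^{-1}\sum_{t<T}\eta_t\delta_{\pi_t}$ is then supported on policies with at most two actions, all in $I$.

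*Step 3: two actions rarely share the probability.* For distinct $i,l\in I$, let $\Phi=\pi_i/(\pi_i+\pi_l)$, the logistic function of $\theta_i-\theta_l$. Then

$$\mathcal L\Phi=\frac{\pi_i\pi_l}{(\pi_i+\pi_l)^2}(f_i-f_l).$$

Its absolute value is at most $\min\{\pi_i,\pi_l\}$. It therefore extends continuously to the closed simplex, with value zero where $\pi_i\pi_l=0$. Since $\Phi$ is bounded, (M2) gives $\int\mathcal L\Phi\,d\mu=0$.

On the support of $\mu$, we have $\mathcal L\Phi=2c_{il}\pi_i^2\pi_l^2$. Because $c_{il}\ne0$, the measure $\mu$ gives no mass to the open edge between $i$ and $l$. Every limit point is thus supported on vertices, which proves (2). □

## D THE SQUARE LAW AND CONSTANT STEPS

### D.1 Proof of Theorem 3

Label $I=\{1,2,3\}$, with indices read modulo 3. The matrix $\Omega$ is nonzero and antisymmetric, with zero row sums. So $\Omega_{12}=\Omega_{23}=\Omega_{31}=:\omega\ne0$. Appendix B.5 gives $U_\infty>0$ and $Z_t\to\infty$.

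For $i\in I$, the sum $x_{t,i}+(C\Pi_t)_i$ converges by Lemma 7. Hence there are sequences $a_{t,i}=\pi_i^\star x_{t,i}/U_\infty+o(1)$ with

$$a_{t+1,i}-a_{t,i}=-\frac{\bar\eta_t\pi_i^\star(C\pi_t)_i}{U_\infty}=-\frac{\omega\bar\eta_t}{U_\infty}\big(r_{t,i+1}-r_{t,i+2}+o(1)\big),$$

where $r_i=\pi_i/\pi_i^\star$. These sequences are bounded and their sum tends to 1. Also $a_{t,i}r_{t,i}\to0$, because $x_i\pi_i=1/Z$.

Write $\operatorname{av}_T(h)=\tau_T^{-1}\sum_{t<T}\bar\eta_th_t$. For any polynomial $\Phi$, Taylor expansion and telescoping of the bounded sequence $\Phi(a_t)$ give

$$\operatorname{av}_T\Big(\sum_ir_i\,(\partial_{i+1}-\partial_{i+2})\Phi(a)\Big)\to0.\tag{23}$$

In the coefficient of $r_i$, we may set $a_i=0$ and $a_{i+1}+a_{i+2}=1$, at a cost of $o(1)$. Put $p_i=a_{i+1}a_{i+2}$. Since $p_i(1-\pi_i)\to0$, we have $p_ir_i=p_i/\pi_i^\star+o(1)$.

First take $\Phi=a_3^2/2-a_3^3/3$. The coefficients of $r_1,r_2,r_3$ become $-p_1,p_2,0$. This choice and its cyclic shifts show that the three numbers $\operatorname{av}_T(p_i)/\pi_i^\star$ differ by $o(1)$.

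Next take $\Phi=\sum_ia_{i+1}a_{i+2}(a_{i+1}-a_{i+2})$. The coefficient of $r_i$ becomes $6p_i-1$. By (6), $\operatorname{av}_T(r_i)\to1$. So the sum of the same three numbers tends to $1/2$, and

$$\operatorname{av}_T(p_i)\to\pi_i^\star/6.\tag{24}$$

The conserved product and (6) give

$$\eta_t\pi_{t,i}=\bar\eta_t\,x_{t,i+1}x_{t,i+2}\prod_{j\in J}x_{t,j}=\Lambda\,\bar\eta_t\tau_t^m\big(\pi_i^\star p_{t,i}+o(1)\big),\qquad\Lambda=\frac{U_\infty^2\prod_J\Gamma_j}{\pi_1^\star\pi_2^\star\pi_3^\star}.$$

By (24) and summation by parts,

$$\sum_{t<T}\eta_t\pi_{t,i}\sim\frac{\Lambda\,(\pi_i^\star)^2}{6(m+1)}\,\tau_T^{m+1}.$$

The losing actions contribute $o(S_T)$. This proves the square law and shows that $S_T\asymp\tau_T^{m+1}$.

Finally, (7) gives $Z\operatorname{mix}\le(Z^2\operatorname{mix})^{1/2}=O(\tau^{m/2})$. Hence $\sum_{t<T}\eta_t\operatorname{mix}(\pi_t)=O(\tau_T^{1+m/2})=o(S_T)$. □

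### D.2 Proof of Proposition 4

With a constant step, $\pi_t$ is a Markov chain with a Feller extension to the closed simplex. Apply the martingale strong law to a countable dense set of continuous functions. Almost surely, every weak limit point of the empirical measures is then invariant. It suffices to show that invariant probability measures are supported on vertices.

The update preserves the support of a policy. If the claim fails, there is therefore a stationary law on the relative interior of a face with at least two actions. Restrict to those actions, center their logits, and define $x$ and $Z$ as before.

One step sends $x_i$ to $x_i'=x_ie^{-\eta g_i}$. We have $\mathbb E[|x_i'-x_i|\mid\pi]=O(x_i\pi_i)=O(1)$. Stationarity gives $\mathbb E[\min\{x_i',n\}-\min\{x_i,n\}]=0$ for every $n$. By dominated convergence, $\mathbb E[x_i'-x_i]=0$.

By (A4), $g_i\ne0$ with positive probability, and $e^{-s}-1>-s$ for $s\ne0$. With $q=\mathbb E[\pi/Z]$, it follows that

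$$0=\mathbb E[x_i'-x_i]>-\eta\,\mathbb E[x_if_i]=-\eta(Cq)_i$$

for every action $i$ of the face. The vector $q$ is positive on that face and zero elsewhere, so $\langle q,Cq\rangle>0$. This contradicts antisymmetry. □
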